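# Convex load minimization for equal-length jobs on one resource: almost-linear time for polynomially bounded integer data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling, Load balancing, Convex optimization, Network flows, Monge matrices

## Abstract

We are given $n$ non-preemptive jobs of a common length $p$. Each job has a release date and a deadline, and it uses one unit of a shared resource while it runs. The goal is to minimize the time integral of a convex function $f$ of the resource load. Kis and Szögi (2024) solved this problem in $O(n^8\log^2 n)$ time. We give an exact deterministic algorithm with running time $n^{1+o(1)}\log^{O(1)}U$. Here $p$, the dates and the values $f(0),\dots,f(n)$ are integers, and $U$ bounds their absolute values and $n$. For polynomially bounded data the running time is optimal up to a factor $n^{o(1)}$. The same bound holds if at most $m$ jobs may run concurrently, where $m$ is part of the input.

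## 1. Introduction

We study the following scheduling problem. There are $n$ jobs $J_1,\dots,J_n$ with a common processing time $p>0$, and each of them occupies one unit of a resource during its execution. Job $J_j$ has a release date $r_j$ and a deadline $d_j\ge r_j+p$. A schedule $\mathcal S$ is *feasible* if its starting times satisfy $r_j\le S_j\le d_j-p$. Its load at time $t$ is $\ell^{\mathcal S}(t)=|\{j: S_j\le t<S_j+p\}|$.

**Problem $P_1$.** Given a convex function $f$, find a feasible schedule minimizing
$$\int_{r_{\min}}^{d_{\max}} f(\ell^{\mathcal S}(t))\,dt,$$
where $r_{\min}=\min_j r_j$ and $d_{\max}=\max_j d_j$.

The name is that of Kis and Szögi (2024). Their main result is that $P_1$ is solvable in polynomial time, by a reduction to a convex cost circulation problem that they solve in $O(n^8\log^2n)$ time. We know of no later improvement. We prove the following.

**Theorem 1.** *Suppose that $p$, all $r_j$ and $d_j$, and $f(0),\dots,f(n)$ are integers given in the input. Let $U\ge2$ bound $n$ and the absolute values of these integers. Then an optimal schedule for $P_1$ can be found deterministically in $n^{1+o(1)}\log^{O(1)}U$ time.*

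The bound is $n^{1+o(1)}$ whenever $\log U=n^{o(1)}$. Unlike the earlier bound, it depends on $U$; see Remark 1.

The usual set of candidate starting times, the numbers $r_j+kp$ and $d_j+kp$, can have $\Theta(n^2)$ elements even on a horizon of length $O(np)$. A formulation that lists them needs quadratic time, whichever flow algorithm is applied to it. We avoid this set by working with resource prices, and use three facts.

1. Without weakening the lower bound they certify, prices can be made constant on $O(n)$ rectangles, where time is drawn as a grid of periods and residues modulo $p$ (Section 4.1).
2. For such prices, the duality gap is approximated within a factor $O(\log n)$, up to a small additive error, by a function with nearly linearly many terms (Section 4.2).
3. This function can be minimized by a few minimum cost flow computations in sparse networks, and the optimal flow yields better prices (Sections 4.3 and 4.4).

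Section 4.5 combines these steps, and Section 4.6 treats parallel machines.

Throughout, $\tilde O(\cdot)$ hides factors $\log^{O(1)}U$, and $x^+=\max\{x,0\}$. The running times in the lemmas assume numbers of $\tilde O(1)$ bits. We verify this assumption in Section 4.5.

## 2. Related work

The case $p=1$ is a load balancing problem, studied by Harvey et al. (2006) and Burcea et al. (2016), among others. Bendotti et al. (2024) solve resource leveling problems with unit-time or preemptive jobs by network flows. Kis and Szögi (2024) show that for $p>1$ the optimal schedule depends on $f$, unlike for $p=1$.

For equal-length jobs on parallel machines, Brucker and Kravchenko (2008) use linear programming. Dürr and Hurand (2011) take as variables the numbers of jobs started up to each time point, which turns Hall's condition into difference constraints. We use their variables. López-Ortiz and Quimper (2011) minimize the total completion time on $m$ machines in $O(\min\{1,p/m\}n^2)$ time. Fahimi and Quimper (2015) consider further objectives and a varying number of machines.

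Our outer iteration follows the scheme of Axiotis et al. (2021) for decomposable submodular minimization, in which a residual function is repeatedly approximated by a network. Their approximation factor is quadratic in the number of variables of a summand. That is too large here, so we construct a different approximation.

It is classical that a taut string minimizes all convex functions of its slopes (Veinott, 1971), and our comparison of two strings is the lattice argument of Topkis (1978). Complete bipartite graphs with Monge lengths were used for shortest paths by Fakcharoenphol and Rao (2006), and for unit-capacity flows by Karczmarz and Sankowski (2019).

Two results will be used repeatedly.

* **Flows** (van den Brand et al., 2023, Theorem 1.1, building on Chen et al., 2022). Consider a network with $m$ arcs, integer demands and capacities bounded by $U_1$, and integer costs bounded by $U_2$ in absolute value. An exact, integral minimum cost flow can be found deterministically in $m^{1+o(1)}\log U_1\log U_2$ time.
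* **Range sums** (Bentley, 1980). Given $m$ boxes $R_i\subset\mathbb Z^d$, $d\le3$, with integer weights $w_i$, after $\tilde O(m)$ preprocessing one can compute $\sum_i w_i|R_i\cap R|$ for any box $R$ in $\tilde O(1)$ time. Inclusion–exclusion reduces this to a constant number of dominance sums.

## 3. Properties of optimal solutions

By subtracting a constant we assume $f(0)=0$. We also take $f$ to be affine between consecutive integers, and extend its first and last pieces to the whole real line.

**Lemma 1.** *Some optimal schedule has integer starting times. Moreover, with $O(n\log n)$ arithmetic operations the instance can be reduced to one in which all intervals $[r_j,d_j]$ lie in $[p,T-p]$, where $T=Qp$ and $Q=2^h=O(n)$.*

**Proof.** For $\xi\in[0,1)$, the starting times $\lceil S_j-\xi\rceil$ are feasible. For integer $t$, their load on $[t,t+1)$ is $\ell^{\mathcal S}(t+\xi)$. Their cost, averaged over $\xi$, is therefore the cost of $\mathcal S$. This proves the first claim.

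Call an interval $[qp,(q+1)p]$, $q\in\mathbb Z$, a *period*. It is *special* if its interior contains a release date or a deadline. Find a maximum matching of jobs to non-special periods contained in their time windows. The earliest deadline rule does this (Glover, 1967), with $O(n\log n)$ operations if stretches without waiting jobs are skipped. Let $X$ be the set of jobs reachable from unmatched jobs along alternating paths. It is found within the same bound by deleting visited periods from a search tree.

Every non-special period in the window of a job of $X$ is matched to a job of $X$. Hence each job outside $X$ has its own period, which overlaps no window of a job of $X$. Placing it there adds $pf(1)$ to the cost. By convexity, adding a job to any schedule costs at least $pf(1)$. We may therefore shrink the windows of these jobs to their matched periods.

All windows are now covered by at most $3n$ matched or special periods. Delete the other periods, and pad both ends with empty ones. □

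From now on schedules have integer starting times, and $W_j=\{r_j,\dots,d_j-p\}$. The *counting function* of a schedule is $x(t)=|\{j:S_j<t\}|$ for $t=0,\dots,T$. The load in *slot* $t$, that is, in $[t-1,t)$, equals $\ell_x(t)=x(t)-x(t-p)$. For any real function $x$ on $\{0,\dots,T\}$ put
$$\operatorname{cost}(x)=\sum_{t=p+1}^{T}f(\ell_x(t)).$$
All sums over slots $t$ have this range.

Let $C_0$ consist of the numbers $r_j$ and $d_j-p+1$ and of the multiples of $p$ in $[0,T]$. Consider a set $C$ with $C_0\subseteq C\subseteq\{0,\dots,T\}$. Its elements are *checkpoints*, and the integer intervals $[c,c')$ between consecutive checkpoints are its *cells*. Let $\nu(c,c')$ be the number of jobs with $W_j\subseteq[c,c')$. Define $\mathcal Y(C)$ as the set of $y\in\mathbb R^C$ with
$$y(0)=0,\qquad y(T)=n,\qquad y(c')-y(c)\ge\nu(c,c')\quad\text{for all }c<c'\text{ in }C.\tag{1}$$
Such a vector is nondecreasing, with $y(p)=0$ and $y(T-p)=n$. The counting function of every feasible schedule satisfies (1).

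Let $\underline y(t)$ be the value of $y$ at the last checkpoint $\le t$, and $\bar y(t)$ its value at the first checkpoint $\ge t$. The *corridor* of $y$ is the set of all real functions $x$ with $\underline y\le x\le\bar y$. They need not be monotone. They do satisfy $0\le\ell_x(t)\le n$, because $[t-p,t]$ contains a checkpoint.

The next lemma will be applied both to counting functions and to prices. Let $u^0$ be a real array and $\Lambda$ an integer array, with rows $i$ and columns $j$, such that $u^0-\Lambda$ is nondecreasing in $i$. Let $Z$ be a set of positions, called *pins*, at which $u^0$ is an integer. Each pin $z=(i_z,j_z)$ imposes the following *bounds* on an array $u$:
$$(u-\Lambda)(i,j_z)\ge(u^0-\Lambda)(z)\ \text{ for } i\ge i_z,\qquad (u-\Lambda)(i,j_z)\le(u^0-\Lambda)(z)\ \text{ for } i\le i_z.$$
The array $u^0$ satisfies them. We assume:

* (H1) The bounds determine the first and the last entry of every row.
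* (H2) If $\Lambda(i+1,j)-\Lambda(i,j)\ne\Lambda(i+1,j+1)-\Lambda(i,j+1)$, then these four positions are pins.

**Lemma 2.** *Under (H1) and (H2), there is an array $u$ satisfying the bounds such that:*

*(a) for every convex $g:\mathbb R\to\mathbb R$, each row of $u$ minimizes $\sum_j g(u(i,j)-u(i,j-1))$ subject to the bounds;*

*(b) $u-\Lambda$ is nondecreasing in $i$;*

*(c) each row is piecewise affine, with integer values at the ends of the pieces, and the differences $u(i,j)-u(i,j-1)$ are constant on each of $O(|Z|)$ rectangles that partition their domain.*

*Given $u^0$ on $Z$ and a way to evaluate $\Lambda$ in $\tilde O(1)$ time, one can compute in $\tilde O(|Z|)$ time these rectangles and a data structure that evaluates $u$ in $\tilde O(1)$ time.*

The proof is in Appendix A.

**Lemma 3.** *Given an integer $y\in\mathcal Y(C)$, one can find in $\tilde O(n+|C|)$ time a feasible schedule $\mathcal S_y$ whose counting function agrees with $y$ on $C$, and whose cost is at most $\operatorname{cost}(x)$ for every $x$ in the corridor of $y$.*

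**Proof.** Apply Lemma 2 with rows $\theta=0,\dots,p$, columns $q=0,\dots,Q-1$, $\Lambda=0$ and $u^0(\theta,q)=\underline y(qp+\theta)$. The pins are the positions with $qp+\theta\in C$. The bounds describe the corridor, and they force the first column to be $0$ and the last to be $n$. By (a) and (b), we obtain a nondecreasing function $x^*$ of minimum cost in the corridor.

Consider an affine piece of a row, with slope $\sigma$. Rounding down preserves its end values and gives differences in $\{\lfloor\sigma\rfloor,\lceil\sigma\rceil\}$. Since $f$ is affine between these two numbers, $\lfloor x^*\rfloor$ has the same cost as $x^*$. It is the counting function of $n$ starting times, which we find by binary search.

Any union of sets $W_j$ is a union of separated intervals $[c,c')$ with $c,c'\in C$. Thus (1) implies Hall's condition for assigning the jobs to these starting times, and the earliest deadline rule finds an assignment. □

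## 4. A dual ascent approach for problem $P_1$

### 4.1. Dual problem formulation

Let $f^*(v)=\max\{v\ell-f(\ell):\ell=0,\dots,n\}$, and let $k(v)$ be the smallest maximizer. The function $k$ is nondecreasing and can be evaluated by binary search. Moreover, $f^*(v')-f^*(v)=\int_v^{v'}k$.

Give each slot $t$ a real price $\pi(t)$, and put
$$\Phi(t)=\sum_{p<t'\le t}\pi(t'),\qquad P(s)=\Phi(s+p)-\Phi(s)\quad(p\le s<T-p).$$
Thus $P(s)$ is the price of starting a job at time $s$. Let
$$Z_0=\{c-1,\ c,\ c+p-1,\ c+p: c\in C_0\}\cap[p,T].$$
A *price system* is a pair $(\lambda,\pi)$ such that $\lambda$ is an integer function on $[p,T-p)$ that is constant on the cells of $C_0$, $\lambda\le P$, and $\Phi$ is integer on $Z_0$. Its value is
$$L(\lambda,\pi)=\sum_j\min_{s\in W_j}\lambda(s)-\sum_t f^*(\pi(t)).$$

Write $\langle g,x\rangle=\sum_{s=p}^{T-p-1}g(s)(x(s+1)-x(s))$. For a counting function this is $\sum_jg(S_j)$. If $g$ is constant on the cells of $C$, it depends only on $y=x|_C$, and we write $\langle g,y\rangle$. Put
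$$V=P-\lambda\ge0,\qquad D_t(\ell)=f(\ell)+f^*(\pi(t))-\pi(t)\ell,$$
so that $D_t\ge0$ on $[0,n]$. Every $x$ in a corridor satisfies $\sum_t\pi(t)\ell_x(t)=\langle P,x\rangle$, and hence
$$\operatorname{cost}(x)=\langle\lambda,x\rangle-\sum_tf^*(\pi(t))+\langle V,x\rangle+\sum_tD_t(\ell_x(t)).\tag{2}$$
In particular, $L(\lambda,\pi)$ is at most the optimal cost $\mathrm{OPT}$.

Identify the time $qp+\theta$ with the *point* $(q,\theta)$, where $0\le q<Q$ and $1\le\theta\le p$. The points with a fixed $\theta$ form *line* $\theta$. For $q=0$ we set $\pi=0$; these values enter no sum. A price system is *compact* if the points are partitioned into $O(n)$ given rectangles on which $\pi$ is constant, and $\Phi$ can be evaluated in $\tilde O(1)$ time.

**Lemma 4.** *Let $(\lambda,\pi)$ be a price system. From $\lambda$ and $\Phi|_{Z_0}$ alone, one can compute in $\tilde O(n)$ time a compact price system $(\lambda,\hat\pi)$ with $L(\lambda,\hat\pi)\ge L(\lambda,\pi)$ and $\|\hat\pi\|_\infty\le\|\pi\|_\infty$. The values of $\hat\pi$ and their partial sums have denominators at most $p$.*

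**Proof.** Apply Lemma 2 with rows $q=1,\dots,Q-1$, columns $\theta=0,\dots,p$ and $u^0(q,\theta)=\Phi(qp+\theta)$. The pins are the positions with $qp+\theta\in Z_0$. Let
$$\Lambda(q,\theta)=\sum_{1\le q'<q}\lambda(q'p+\theta)\quad(\theta<p),\qquad\Lambda(q,p)=u^0(q,p).$$
These values are range sums or pinned values. Monotonicity of $u^0-\Lambda$ is the condition $\lambda\le P$. Both (H1) and (H2) follow from the definition of $Z_0$.

Take $\hat\pi(q,\theta)=u(q,\theta)-u(q,\theta-1)$. The row ends are pinned, so $u$ gives the partial sums of $\hat\pi$. By (b), $(\lambda,\hat\pi)$ is a price system. By (c), it is compact and has the stated denominators. The two inequalities follow from (a), with $g=f^*$ and with $g(v)=(|v|-\|\pi\|_\infty)^+$. □

### 4.2. Approximation of the duality gap

Fix a compact price system, write $L=L(\lambda,\pi)$, and let
$$\Delta=\|\pi\|_\infty+\max_{1\le\ell\le n}|f(\ell)-f(\ell-1)|.$$
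We approximate the last two terms of (2) in turn.

As a function of $s$, the difference $P(s)-P(s-1)=\pi(s+p)-\pi(s)$ is a combination of indicator functions of intervals, two for each rectangle. Hence $V$ is affine on each of $O(n)$ intervals. Cut these intervals further where $V$ crosses $1,2,4,\dots$. In $\tilde O(n)$ time this gives a set $C\supseteq C_0$ of $\tilde O(n)$ checkpoints and an integer function $\tilde V$, constant on the cells of $C$, such that
$$0\le\tilde V\le V\le2\tilde V+1,\qquad V\text{ is monotone on every cell of }C.\tag{3}$$

A *scale* is an integer $\rho\ge0$ with $h2^{\rho+1}\le\Delta$. For a sign $\varepsilon=\pm1$ and a scale $\rho$, put
$$k_{\varepsilon,\rho}(q,\theta)=k\big(\pi(q,\theta)+\varepsilon h2^{\rho+1}\big).$$
For a line $\theta$ and $0\le a<b<Q$, round the ends of $[ap+\theta,bp+\theta]$ to checkpoints, inward if $\varepsilon=1$ and outward if $\varepsilon=-1$. Call the result $[c,c']$. We have $c\le c'$, since the interval contains a multiple of $p$. Define the affine function
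$$g_{\varepsilon,\rho}(\theta,a,b;y)=\varepsilon\Big(y(c')-y(c)-\sum_{a<q\le b}k_{\varepsilon,\rho}(q,\theta)\Big).\tag{4}$$

A *block* is a dyadic subinterval $B$ of $\{0,\dots,Q-1\}$. If $|B|\ge2$, let $B^0$ and $B^1$ be its first and second halves, and let
$$\Gamma_{\varepsilon,\rho}(B,\theta;y)=\max_{a\in B^0,\ b\in B^1}g_{\varepsilon,\rho}(\theta,a,b;y)^+ .$$
There are too many pairs $(B,\theta)$ to list, so we select representatives.

Mark the corners of the rectangles and the points whose times belong to $C\cup Z_0$. For each block $B$, partition the lines into *bundles*. A line with a marked point in $B$ forms a bundle by itself. The maximal intervals of the remaining lines are the other bundles.

**Lemma 5.** *There are $\tilde O(n)$ bundles over all blocks. If $\beta$ is a bundle of $B$, then either all rectangles meeting $B\times\beta$ span $B$, or they all span $\beta$.*

**Proof.** There are fewer than $2Q$ blocks, and each marked point affects $h+1$ of them. This gives the count.

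The second claim is trivial if $|\beta|=1$. Otherwise $B\times\beta$ contains no corner, so every rectangle meeting it spans $B$ or $\beta$. A rectangle spanning only $B$ would intersect one spanning only $\beta$, which is impossible. □

In the first case we call the bundle *flat*; then $\pi$ does not depend on $q$ in $B\times\beta$. Otherwise we call it *uniform*; then $\pi$ does not depend on $\theta$ there.

For each sign $\varepsilon$, order the lines of $\beta$ by nondecreasing $\varepsilon\pi(\min B,\theta)$, breaking ties by $\theta$. By Lemma 5,
$$\theta\text{ precedes }\theta'\ \Longrightarrow\ \varepsilon k_{\varepsilon,\rho}(q,\theta)\le\varepsilon k_{\varepsilon,\rho}(q,\theta')\quad\text{for all }q\in B.\tag{5}$$
Form *groups* from the lines with ranks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$, discarding an incomplete last group. Let $\theta_G$ be the last line of group $G$.

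For $a,b\in B$, the checkpoints in (4) are the same for all lines of $\beta$. So $\Gamma_{\varepsilon,\rho}(B,\theta;y)$ is nonincreasing along the order. Comparing the ranks in $[2^i,2^{i+1})$ with rank $2^i$ gives
$$\sum_{\theta\in\beta}\Gamma_{\varepsilon,\rho}(B,\theta;y)\le2\sum_{G}|G|\,\Gamma_{\varepsilon,\rho}(B,\theta_G;y).\tag{6}$$

A *term* is a tuple $e=(\varepsilon,\rho,B,G)$, where $|B|\ge2$ and $G$ is a group, for the sign $\varepsilon$, of a bundle of $B$. Put
$$w_e=2^\rho|G|,\qquad g_e(a,b;y)=g_{\varepsilon,\rho}(\theta_G,a,b;y),\qquad\Gamma_e(y)=\Gamma_{\varepsilon,\rho}(B,\theta_G;y).$$

There are $\tilde O(n)$ terms, and they can be listed in $\tilde O(n)$ time. To do so, give each rectangle the rank of its price as a third coordinate. Then $\theta_G$ is found by binary search with range sums, first on the price and then on $\theta$. The type of a bundle is read from any one rectangle meeting it.

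Our approximation of the cost is
$$M(y)=\langle\lambda+\tilde V,y\rangle-\sum_tf^*(\pi(t))+\sum_ew_e\Gamma_e(y).$$

**Lemma 6.** *Every integer $y\in\mathcal Y(C)$ satisfies*
$$\operatorname{cost}(\mathcal S_y)-L\le4h\,(M(y)-L)+3hnT.$$

**Proof.** We first show that some $x$ in the corridor of $y$ satisfies
$$\sum_tD_t(\ell_x(t))\le4h\sum_ew_e\Gamma_e(y)+2hnT.\tag{7}$$
Every slope of $f$ is within $\Delta$ of $\pi(t)$. Hence, for $\ell\in[0,n]$,
$$D_t(\ell)=\max_{|\delta|\le\Delta}\big(\delta\ell-f^*(\pi(t)+\delta)+f^*(\pi(t))\big).$$
The expression in parentheses is concave in $\delta$ and affine in $\ell$. By the minimax theorem, it suffices to fix numbers $\delta(t)\in[-\Delta,\Delta]$ and to find $x$ for which the sum of these expressions is at most the right side of (7). That sum equals
$$\sum_{\varepsilon=\pm1}\int_0^\Delta\ \sum_{t:\ \varepsilon\delta(t)>v}\varepsilon\big(\ell_x(t)-k(\pi(t)+\varepsilon v)\big)\,dv.\tag{8}$$
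For $0<q<Q-1$, take $x(q,\theta)=\underline y(q,\theta)$ if $\delta(q,\theta)>\delta(q+1,\theta)$, and $x(q,\theta)=\bar y(q,\theta)$ otherwise. For $q=0$ and $q=Q-1$ the two choices coincide.

The range $v<2h$ contributes at most $2hn$ per slot to (8). Every other $v$ lies in $[h2^{\rho+1},h2^{\rho+2})$ for some scale $\rho$. Fix such a $v$, a sign and a line $\theta$. Split the indices $q$ with $\varepsilon\delta(q,\theta)>v$ into maximal runs $a<q\le b$.

The loads of a run sum to $x(b,\theta)-x(a,\theta)$. By the choice of $x$, this equals $y(c')-y(c)$, with $c,c'$ as in (4). Since $k$ is nondecreasing, the run contributes at most $g_{\varepsilon,\rho}(\theta,a,b;y)$ to the inner sum. This is at most $\Gamma_{\varepsilon,\rho}(B,\theta;y)$, where $B$ is the smallest block containing $a$ and $b$. The run contains $\min B^1$, so different runs have different blocks. Consequently, (8) is at most
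$$2hnT+\sum_{\varepsilon,\rho}h2^{\rho+1}\sum_{B,\theta}\Gamma_{\varepsilon,\rho}(B,\theta;y),$$
and (7) follows from (6).

Now take $x$ satisfying (7). For consecutive checkpoints $c<c'$, it starts at $y(c)$, ends at $y(c')$, and stays between these values. Since $V$ is monotone on $[c,c')$, summation by parts bounds the contribution of this cell to $\langle V,x\rangle$ by $(y(c')-y(c))\max_{[c,c')}V$. By (3),
$$\langle V,x\rangle\le2\langle\tilde V,y\rangle+n.$$

Let $E=\langle\lambda,y\rangle-\sum_j\min_{W_j}\lambda$. We have $E\ge0$, since $\mathcal S_y$ is feasible. Lemma 3 and (2) give
$$\operatorname{cost}(\mathcal S_y)-L\le E+2\langle\tilde V,y\rangle+4h\sum_ew_e\Gamma_e(y)+2hnT+n.$$
The claim follows, because $M(y)-L$ is the sum of the three nonnegative numbers $E$, $\langle\tilde V,y\rangle$ and $\sum_ew_e\Gamma_e(y)$. □

### 4.3. Reformulation as a flow problem with Monge lengths

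We view a constraint $z_b-z_a\le l_{ab}$ as an arc from $a$ to $b$ of length $l_{ab}$. A *Monge family* consists of such constraints for all $(a,b)\in A\times A'$, where $A$ and $A'$ are ordered sets and
$$l_{ab}+l_{a'b'}\le l_{ab'}+l_{a'b}\qquad(a<a',\ b<b').$$
We require the lengths to be integers computable in $\tilde O(1)$ time. The *size* of the family is $|A|+|A'|$. A single constraint is a Monge family.

**Lemma 7.** *Consider minimizing an integer linear function subject to Monge families of total size $m=U^{O(1)}$. Suppose that the minimum is finite and that an integer feasible point is given. Then an integer optimal solution, and an integer optimal dual solution with $\tilde O(m)$ nonzero entries, can be found in $m^{1+o(1)}\log^{O(1)}U$ time.*

The dual solution is a nonnegative flow on the arcs. Its net outflow at each variable is the objective coefficient of that variable. The proof is in Appendix B.

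**Proposition 1.** *Let $M^*$ be the minimum of $M$ over $\mathcal Y(C)$. In $n^{1+o(1)}\log^{O(1)}U$ time one can find an integer minimizer, and integers $\xi_{eab}\ge0$ indexed by the terms $e=(\varepsilon,\rho,B,G)$ and by $a\in B^0$, $b\in B^1$, with the following properties. Only $\tilde O(n)$ of them are nonzero, $\sum_{a,b}\xi_{eab}\le w_e$ for every $e$, and*
$$\langle\lambda+\tilde V,y\rangle-\sum_tf^*(\pi(t))+\sum_{e,a,b}\xi_{eab}\,g_e(a,b;y)\ge M^*\quad\text{for all }y\in\mathcal Y(C).\tag{9}$$

**Proof.** Fix a sign and a scale, and define
$$K_B(q,\theta)=\sum_{\min B<q'\le q}k_{\varepsilon,\rho}(q',\theta),$$
$$\alpha(B,\theta)=\max_{q\in B}\big(\underline y(q,\theta)-K_B(q,\theta)\big),\qquad\omega(B,\theta)=\min_{q\in B}\big(\bar y(q,\theta)-K_B(q,\theta)\big).$$
For $|B|\ge2$ let $\gamma=K_B(\min B^1,\theta)$, which is a range sum. Then
$$\begin{aligned}\alpha(B,\theta)&=\max\{\alpha(B^0,\theta),\ \alpha(B^1,\theta)-\gamma\},\\ \omega(B,\theta)&=\min\{\omega(B^0,\theta),\ \omega(B^1,\theta)-\gamma\},\end{aligned}\tag{10}$$
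and
$$\Gamma_{\varepsilon,\rho}(B,\theta;y)=\begin{cases}(\alpha(B^1,\theta)-\omega(B^0,\theta)-\gamma)^+&\text{if }\varepsilon=1,\\ (\alpha(B^0,\theta)-\omega(B^1,\theta)+\gamma)^+&\text{if }\varepsilon=-1.\end{cases}\tag{11}$$

*The linear program.* The values $\alpha$ and $\omega$ are the same for all lines of a uniform bundle. For each sign and scale, give such a bundle one pair of variables. Choose one of its lines and impose (10), with $\ge$ for $\alpha$ and $\le$ for $\omega$.

Give each term $e$ two variables with constraints
$$z_e^+\ge\alpha-\varepsilon\gamma,\qquad z_e^-\le\omega,\qquad z_e^+\ge z_e^-,$$
where $\alpha,\omega,\gamma$ are those of (11) for $\theta=\theta_G$.

Whenever one of these constraints refers to a pair $(B,\theta)$ in a flat bundle, create a new variable. This happens $\tilde O(n)$ times. For such a pair, $K_B(q,\theta)=\kappa(q-\min B)$ with an integer $\kappa\in[0,n]$. For all $q\in B$ and checkpoints $qp+\theta'$, impose
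$$\begin{aligned}\alpha&\ge y(qp+\theta')-\kappa(q-\min B)&&\text{if }0\le\theta'\le\theta,\\ \omega&\le y(qp+\theta')-\kappa(q-\min B)&&\text{if }\theta\le\theta'\le p.\end{aligned}\tag{12}$$
All bundles of a block with $|B|=1$ are flat, so the recursion ends.

Add (1), written with differences only; we restore $y(0)=0$ by a translation. Minimize
$$\langle\lambda+\tilde V,y\rangle+\sum_ew_e(z_e^+-z_e^-).$$
For fixed $y$, monotonicity of $y$ shows that the least feasible $\alpha$ and the greatest feasible $\omega$ are those defined above. So the minimum over the auxiliary variables is $M(y)+\sum_tf^*(\pi(t))$.

An integer feasible point is given by the counting function of $S_j=r_j$, together with $\alpha=n$, $\omega(B,\theta)=-n|B|$ and $z_e^\pm=\pm2nQ$.

*Monge structure.* An order relation between two lists, such as $\theta'\le\theta$ or $c<c'$, can be partitioned into Cartesian products by recursive splitting at the median. Each element then occurs in logarithmically many products. Do this for (1), and for (12) separately for each block, sign and scale.

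Within a product from (12), the lengths are $\pm\kappa(q-\min B)$. They are Monge after sorting by $\kappa$ and by $q$ in suitable directions. Within a product from (1), the lengths are
$$-\nu(c,c')=-\sum_j\mathbf 1[c\le r_j]\,\mathbf 1[d_j-p<c'].$$
They are range sums, and they are Monge if $c'$ is sorted increasingly and $c$ decreasingly. The total size is $\tilde O(n)$, so Lemma 7 solves the program in the claimed time.

*The multipliers.* In the optimal flow, $w_e$ units leave $z_e^+$ and $w_e$ units enter $z_e^-$. Apart from the direct arc between them, flow goes from $z_e^+$ through $\alpha$-variables to checkpoints, and from checkpoints through $\omega$-variables to $z_e^-$. Both parts are acyclic and have depth $O(h)$. Decompose them into paths, and for each $e$ pair the outgoing paths with the incoming ones. This takes $\tilde O(n)$ time and produces $\tilde O(n)$ pairs with integer amounts.

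Adding the constraints along a pair gives $z_e^+-z_e^-\ge\psi(y)$ for an affine function $\psi$. The two constraints of type (12) in the pair specify indices $a\in B^0$ and $b\in B^1$. By (10), (11) and monotonicity of $y$, we have $\psi(y)\le g_e(a,b;y)$ on $\mathcal Y(C)$. Here we use that changing lines inside a uniform bundle changes neither the slopes nor the adjacent checkpoints. Add the amount of the pair to $\xi_{eab}$.

Finally, move all constraints except (1) into the objective, with their optimal multipliers. The auxiliary variables cancel, and by linear programming duality the minimum does not change. Replacing each $\psi$ by its upper bound gives (9). □

### 4.4. Improving the prices

**Lemma 8.** *There is a price system $(\lambda',\pi')$ with*
$$L(\lambda',\pi')\ge M^*,\qquad\|\pi'-\pi\|_\infty\le\Delta,\qquad\|\lambda'\|_\infty\le\|\lambda\|_\infty+3T\Delta.$$
*Given the numbers $\xi_{eab}$, both $\lambda'$ and $\Phi'|_{Z_0}$ can be computed in $\tilde O(n)$ time.*

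**Proof.** For each $\xi_{eab}$ with $e=(\varepsilon,\rho,B,G)$, add $\varepsilon\xi_{eab}/|G|$ to the price of every point $(q,\theta)$ with $a<q\le b$ and $\theta\in G$. This defines $\pi'$.

A point lies in $h$ blocks of size at least two. So the total change of its price due to one pair $(\varepsilon,\rho)$ has absolute value at most $h2^\rho$. Apply the changes in order of increasing $\rho$. While those of scale $\rho$ are applied, the price stays within $h2^{\rho+1}\le\Delta$ of its old value. On this range the slopes of $f^*$ lie between $k_{-1,\rho}$ and $k_{1,\rho}$. Together with (5), this gives
$$\sum_tf^*(\pi'(t))\le\sum_tf^*(\pi(t))+\sum_{e,a,b}\varepsilon\,\xi_{eab}\sum_{a<q\le b}k_{\varepsilon,\rho}(q,\theta_G).\tag{13}$$

A job starting at $s$ occupies exactly one slot of line $\theta$. The index $q$ of that slot satisfies $a<q\le b$ exactly when $ap+\theta\le s<bp+\theta$. By the direction of the rounding in (4),
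$$\varepsilon\mathbf 1_{[c,c')}\le\varepsilon\mathbf 1_{[ap+\theta,\,bp+\theta)}\qquad\text{for every }\theta\in G.$$
Since $\lambda+\tilde V\le P$, it follows that the integer function
$$\mu=\lambda+\tilde V+\sum_{e,a,b}\varepsilon\,\xi_{eab}\mathbf 1_{[c,c')}$$
satisfies $\mu\le P'$. On each cell of $C_0$, let $\lambda'$ be the minimum of $\mu$. Every $W_j$ is a union of such cells, so $\min_{W_j}\lambda'=\min_{W_j}\mu$.

Start each job at a minimizer of $\mu$ in $W_j$, and let $y$ be the resulting counting function on $C$. Then
$$L(\lambda',\pi')=\langle\mu,y\rangle-\sum_tf^*(\pi'(t)),$$
which is at least $M^*$ by (13), (4) and (9). The bound on $\lambda'$ follows from $\lambda\le\lambda+\tilde V\le P$ and $\sum_ew_e\le2T\Delta$.

The function $\mu$ has $\tilde O(n)$ steps, so a sweep computes $\lambda'$. Let $z\in Z_0$. Since $z$ is marked, the number of $q\in(a,b]$ with $qp+\theta\le z$ is the same for all $\theta\in G$. Hence $\Phi'(z)$ is unchanged if the whole amount $\varepsilon\xi_{eab}$ is placed on line $\theta_G$. This shows that $\Phi'(z)-\Phi(z)$ is an integer range sum over $\tilde O(n)$ boxes. □

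### 4.5. Solution method

**Algorithm 1.** Computing an optimal schedule

1. Apply Lemma 1, and multiply $f$ by $8hnT$. Start with $\lambda=0$ and $\pi=0$.
2. Make the price system compact (Lemma 4). Construct $C$ and $M$.
3. Find an integer minimizer $y$ of $M$ and the numbers $\xi_{eab}$ (Proposition 1).
4. If $M(y)-L(\lambda,\pi)\le nT$, return $\mathcal S_y$ (Lemma 3).
5. Otherwise, update $\lambda$ and $\Phi|_{Z_0}$ (Lemma 8), and go to step 2.

**Proof of Theorem 1.** After step 1, the cost of every integer schedule is a multiple of $8hnT$. If the algorithm stops, Lemma 6 gives
$$\operatorname{cost}(\mathcal S_y)\le L+7hnT<\mathrm{OPT}+8hnT.$$
Thus $\mathcal S_y$ is optimal.

Suppose it does not stop, and let $L'$ be the value of the next compact price system. Lemmas 4 and 8 give $L'-L\ge M^*-L>nT$. By Lemma 6,
$$\mathrm{OPT}-L\le4h(M^*-L)+3hnT\le7h(L'-L).$$
So the gap $\mathrm{OPT}-L$ is multiplied by at most $1-1/(7h)$. It is $U^{O(1)}$ at the start, and it exceeds $nT$ in every round but the last. Hence there are $O(h\log U)$ rounds.

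By Lemmas 4 and 8, $\Delta$ at most doubles in a round, $\|\lambda\|_\infty$ grows by at most $3T\Delta$, and the prices have denominators at most $p$. The sum $\sum_tf^*(\pi(t))$ cancels in step 4 and is never computed. All numbers therefore have $\tilde O(1)$ bits, and each round takes $n^{1+o(1)}\log^{O(1)}U$ time. □

**Remark 1.** A bound independent of $U$ follows more directly from known tools. By Lemma 1 of Kis and Szögi (2024), some optimal schedule has all starting times congruent modulo $p$ to release dates or deadlines. Our Lemma 1 leaves $O(n^2)$ such times. The counting function at these times gives $N=O(n^2)$ integer variables with range $R=n$, and $N'=O(n^2)$ difference constraints and convex functions of differences. Ahuja et al. (2003) solve such problems with $O(NN'\log(N^2/N')\log(NR))$ operations, which here is $O(n^4\log^2n)$.

### 4.6. Application to parallel machines

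Suppose that the jobs must also be assigned to $m$ identical machines. This is problem $P_3$ of Kis and Szögi (2024) with one resource type.

**Corollary 1.** *Under the assumptions of Theorem 1, and with $m$ part of the input, one can find a minimum cost schedule on $m$ machines, or decide that none exists, in $n^{1+o(1)}\log^{O(1)}U$ time.*

**Proof.** The rounding in Lemma 1 does not increase the maximum load, so integer schedules suffice. With $f(0)=0$ and $F=\max_{0\le\ell\le n}|f(\ell)|$, their costs lie in $[-npF,npF]$. Apply Theorem 1 to the convex function
$$f(\ell)+(2npF+1)(\ell-m)^+.$$
If some feasible schedule has load at most $m$, the algorithm returns a cheapest such schedule. Assign its jobs to the machines cyclically, in order of starting times. □

## 5. Conclusions

For integer data bounded by $U$, problem $P_1$ can be solved exactly in $n^{1+o(1)}\log^{O(1)}U$ time, with or without a bound on the number of machines. The result is theoretical: we have not optimized the logarithmic factors or implemented the algorithm. We leave open whether a strongly polynomial almost-linear bound is possible. Our method does not address several resource types that share the same machines.

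## Appendix A. Proof of Lemma 2

Let each row of $u$ minimize the sum of its squared differences subject to the bounds. By (H1), the minimizer exists and is unique.

*(a)* Write $u_j$ for the entries of a row. Perturbing one entry shows that the slope can increase at $j$ only if an upper bound is attained there, and can decrease only if a lower bound is attained. Let $g'$ be a nondecreasing selection of subgradients of $g$, and put $\gamma_j=g'(u_j-u_{j-1})$. For any other feasible row $v$, summation by parts gives
$$\sum_jg(v_j-v_{j-1})-\sum_jg(u_j-u_{j-1})\ge\sum_{j\text{ interior}}(\gamma_j-\gamma_{j+1})(v_j-u_j)\ge0.$$

*(b)* Fix $i$ and a maximal interval of columns on which $\Lambda(i+1,j)-\Lambda(i,j)$ equals a constant $a$. By (H1) and (H2), the bounds fix both ends of this interval in both rows. On the interval, $v=u(i,\cdot)+a$ and $v'=u(i+1,\cdot)$ are thus the unique minimizers for two systems of bounds. The lower and upper bounds for $v$ are at most the corresponding bounds for $v'$.

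Hence $\min(v,v')$ is feasible for the first system and $\max(v,v')$ for the second. This exchange does not increase the total sum of squared differences. By uniqueness, $v\le v'$.

*(c)* Call a position a *contact* if a bound is attained there. Entries at contacts are integers, and rows are affine between consecutive contacts. By (b), for every pin $z$ the set
$$I_z=\{i:(u-\Lambda)(i,j_z)=(u^0-\Lambda)(z)\}$$
is an interval containing $i_z$. The contacts are the union of the *segments* $I_z\times\{j_z\}$.

Consider two consecutive contacts of row $i$. Suppose that neither is a pin or the last position of a segment, and that no segment begins between them in row $i+1$. Then their columns carry consecutive contacts in row $i+1$ as well. By (H2), the slope between them is the same in both rows. There are $O(|Z|)$ exceptions over all rows, which gives $O(|Z|)$ rectangles.

*Computation.* Once the intervals $I_z$ are known, sweep over their endpoints and the pins, keeping the contact columns in a search tree. This produces the rectangles. A persistent tree (Sarnak and Tarjan, 1986) also supports evaluation of $u$.

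We find all the $I_z$ by a simultaneous binary search. Add dummy rows that belong to no $I_z$, so that the rows are $0,\dots,2^b$ and the first and last are dummies. Initially these two rows are *probed*. For each pin we maintain which gaps between consecutive probed rows contain $\min I_z-\frac12$ and $\max I_z+\frac12$. Call the pin *doubtful* in these at most two gaps, and *certain* in the gaps strictly between them.

A stage probes the middle row of every gap. This row belongs to $I_z$ if $z$ is certain, and does not if $z$ is neither certain nor doubtful. Fix the entries given by certain pins. Discard the bounds of pins that are neither certain nor doubtful, since they are slack. The minimizing row does not change.

The row now splits into independent parts between fixed entries, and we solve only the parts containing doubtful pins. Their ends are found by sweeping over the gaps that have doubtful pins, with the certain pins stored in a search tree. By the argument for (a), with $g(v)=\sqrt{1+v^2}$, a part with $m$ doubtful pins is a Euclidean shortest path past $O(m)$ parallel barriers. Such a path is found with $O(m\log m)$ operations (Lee and Preparata, 1984).

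This decides whether the middle row lies in $I_z$ for each doubtful pin. Comparing that row with $i_z$ then locates the ends of $I_z$ in the smaller gaps. A stage takes $\tilde O(|Z|)$ time, and there are $b=\tilde O(1)$ stages. □

## Appendix B. Proof of Lemma 7

Let $z$ be the current integer feasible point. In each family, the slacks $\sigma_{ab}=l_{ab}-z_b+z_a$ form a nonnegative Monge matrix. We replace the family by a graph with new inner nodes, $\tilde O(|A|+|A'|)$ arcs and nonnegative integer lengths. In this graph the distance from $a\in A$ to $b\in A'$ will lie in $[\sigma_{ab}/2,\sigma_{ab}]$.

Let $a_0$ be the middle row, and let $b_0$ minimize $\sigma_{a_0b}$. For $a\le a_0$ and $b\ge b_0$, define $\tau_{ab}$ by
$$\sigma_{ab}=\sigma_{ab_0}+(\sigma_{a_0b}-\sigma_{a_0b_0})+\tau_{ab}.$$
The first two summands are nonnegative. We have $\tau_{ab_0}=0$, and by the Monge property $\tau_{ab}$ is nondecreasing in $b$.

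For each $\eta\in\{0,1,2,4,\dots\}$, up to a bound on the slacks, create a chain of nodes $(\eta,b)$, $b\ge b_0$, with the following arcs:

* from $(\eta,b)$ to $(\eta,b-1)$ for $b>b_0$, of length $0$;
* from $(\eta,b)$ to $b$, of length $\sigma_{a_0b}-\sigma_{a_0b_0}$;
* from each $a\le a_0$ to $(\eta,b^*)$, of length $\sigma_{ab_0}+\eta$, where $b^*$ is the last column with $\tau_{ab^*}\le2\eta$, found by binary search.

This chain connects $a$ to $b$ exactly when $2\eta\ge\tau_{ab}$, and the path has length $\sigma_{ab}-\tau_{ab}+\eta$. The least such $\eta$ is at most $\tau_{ab}$, so the distance is as required.

Treat the pairs with $a\ge a_0$ and $b\le b_0$ symmetrically. Recurse on the submatrices $\{a<a_0,\ b<b_0\}$ and $\{a>a_0,\ b>b_0\}$. They share no rows or columns, and the recursion has logarithmic depth. This proves the size bound, and the construction takes nearly linear time.

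Now minimize the original objective over vectors $\zeta$ satisfying the difference constraints of the union of these graphs. Since distances are at most the slacks, $z+\zeta$ is feasible for the original system. In particular, the new program is bounded. Let $z^*$ be an optimum of the original system. Since distances are at least half the slacks, $(z^*-z)/2$ extends to a feasible $\zeta$. So adding an optimal $\zeta$ to $z$ at least halves the optimality gap.

The dual of the new program is an uncapacitated minimum cost flow problem with $\tilde O(m)$ arcs. We cap the capacities by the total supply and apply the flow theorem of Section 2. An integer optimal $\zeta$ is given by distances in the uncapacitated residual graph, measured from a new root joined to every node by an arc of length zero. These distances come from one more minimum cost flow, which sends a unit from the root to each node. Every node is then reached by a path of flow-carrying arcs, and every such path is shortest.

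The gap is an integer with $\tilde O(1)$ bits. So after $\tilde O(1)$ rounds the new program has optimal value zero, and $z$ is optimal. Each round adds $\tilde O(1)$ bits to the numbers.

In the last round the optimal flow has cost zero, so it uses only arcs of length zero. Scanning each chain decomposes the flow into $\tilde O(m)$ paths between original variables. The ends $a,b$ of such a path satisfy $\sigma_{ab}=0$. Replacing each path by the arc $(a,b)$ gives an integer flow with the required net outflows, supported on tight constraints. It is an optimal dual solution. □
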